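# The Exact Price of Unobserved Confounding in Sequential Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

"What you don't know can't hurt you" is only half true for an imitator. When a demonstrator acts on signals that were never recorded, some of them can be dispensed with, while others cause a loss that no policy avoids. Kumor, Zhang and Bareinboim (2021) characterized the causal diagrams in which a sequence of actions can be imitated with no loss. We determine the size of the loss in every diagram. If the expert uses at most $\eta_X$ nats of hidden information at each action $X$, the minimax Kullback–Leibler error in the reward distribution is exactly the sum of $\eta_X$ over a graphically defined set of *exposed* actions. One behavioral cloning policy attains this value for all budgets, using observational data alone. An imitator that knows the entire causal model cannot guarantee less. The exposed actions and the policy's inputs are found in time linear in the size of the projected diagram. The earlier criterion is the case in which no action is exposed.

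## 1 Introduction

Demonstrations let an agent learn a task whose reward it cannot observe. The record of a demonstration, however, rarely contains everything the demonstrator knew.

Consider a pilot who hears over the radio which of $m$ equally likely corridors is clear, and flies through it. The flight log omits the radio. The pilot always succeeds, while an imitator succeeds with probability $1/m$. The pilot used $\log m$ nats of hidden information, and the imitator pays for all of it. Now suppose that the pilot goes on to make many more maneuvers, each sharing a separate unrecorded cue with the previous one. Every maneuver matters for the outcome, and none has a backdoor admissible set. We will see that the imitator nevertheless pays only for the first.

Causal imitation learning was formulated by Zhang, Kumor and Bareinboim [1] for one action. Kumor, Zhang and Bareinboim [2] proved that their *sequential $\pi$-backdoor* criterion is necessary and sufficient for perfect imitation with several actions, and gave a polynomial-time algorithm, FindOx, for checking it. Later work treats inverse reinforcement learning [3], context-specific independences [4], and partial identification in confounded Markov decision processes [5]. Tagor, Li and Bareinboim [6] scale the criterion to long horizons under time-homogeneous confounding of bounded range. For a single decision, conditional mutual information is known to bound the divergence between the expert's policy and a cloned one, from above [7, Prop. 4] and from below [8]. To our knowledge, no earlier result determines how well one can imitate in a general diagram that fails the criterion, or which policy to use there.

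We answer both questions. (1) We give an exact formula for the minimax imitation error in every diagram, together with a cloning policy that attains it. The policy depends neither on the information budgets nor on which confounders reach the actions. (2) We compute the formula and the policy's inputs in one linear-time sweep of the projected diagram. (3) We prove the matching lower bound against imitators that know the model. The completeness theorem of [2] follows in a stronger form: when its criterion fails, there are models in which the expert always succeeds and every policy almost always fails. All proofs are in the appendices.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is a directed acyclic graph on $\mathbf V=\mathbf O\cup\mathbf L$, where $\mathbf O$ is observed and $\mathbf L$ is latent. Shared exogenous variables are drawn as latent nodes. A model $M$ assigns to each node a finite domain and a mechanism $p_V(v\mid pa(V))$, which absorbs private noise and may ignore some parents. The product of the mechanisms is the expert's distribution $P$.

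The actions are $\mathbf X\subseteq\mathbf O$ and the reward is $Y\in\mathbf V\setminus\mathbf X$. A topological order $\prec$ represents time. We write $\mathbf S_{\prec V}$ for the members of $\mathbf S$ before $V$, and similarly $\mathbf S_{\preceq V}$ and $\mathbf S_{\succ V}$. A policy $\pi$ replaces the mechanism of each action $X$ by a rule $\pi_X(x\mid\mathbf o_{\prec X})$, giving the distribution $P(\cdot\mid do(\pi))$.

Call a directed path *hidden* if all its interior nodes are latent. The effective parents $pa^+(V)$ are the observed nodes with a hidden path of positive length to $V$. For a set of nodes, we take the union.

We work in the latent projection $\widetilde{\mathcal G}$ [9] onto the set $\mathbf N$ consisting of $Y$ and its observed ancestors. It has an edge $V\to W$ when $V\in pa^+(W)$, and an edge $V\leftrightarrow W$ when a latent node outside $\mathbf N$ has hidden paths to both. The last node of $\mathbf N$ is $Y$. We write $An(\mathbf S)$ for $\mathbf S$ together with its ancestors in $\widetilde{\mathcal G}$. Entropy $H$ and divergence $\mathrm{KL}$ use natural logarithms.

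## 2 Sequential Imitation with Hidden Information

We first recall the qualitative theory.

**Definition 2.1** ([1, 2]). $Y$ is *imitable* if some map from observational distributions $P(\mathbf O)$ to policies achieves $P(Y\mid do(\pi))=P(Y)$ in every model of $\mathcal G$.

**Definition 2.2** ([2]). Given sets $\mathbf Z_X\subseteq\mathbf O_{\prec X}$, let $\mathcal G'_X$ be $\mathcal G$ with the parents of each action $X'\succ X$ replaced by $\mathbf Z_{X'}$. The sets form a *sequential $\pi$-backdoor* if each action $X$ satisfies one of two conditions in $\mathcal G'_X$: either $\mathbf Z_X$ d-separates $X$ from $Y$ once the edges out of $X$ are deleted, or $X$ is not an ancestor of $Y$.

The main theorem of [2] states that $Y$ is imitable if and only if a sequential $\pi$-backdoor exists. It gives the same verdict whether the expert barely consults a hidden signal or depends on it entirely. To separate these cases, we measure that dependence.

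**Definition 2.3.** The *hidden information* used at an action $X$ is
$$I_X=H(X\mid pa^+(X))-H(X\mid pa(X))=I\big(X;pa(X)\mid pa^+(X)\big).$$
For budgets $\eta\in[0,\infty]^{\mathbf X}$, let $\mathcal M(\eta)$ be the models of $\mathcal G$ with $I_X\le\eta_X$ for all $X$. The *error* of a policy and the *minimax error* are
$$\Delta_M(\pi)=\mathrm{KL}\big(P(Y)\,\|\,P(Y\mid do(\pi))\big),\qquad \mathrm{Err}(\eta)=\inf_{\Lambda}\sup_{M\in\mathcal M(\eta)}\Delta_M\big(\Lambda(P(\mathbf O))\big),$$
where $\Lambda$ ranges over maps from observational distributions to policies.

Budgets apply only to actions. Confounding of the other variables may be arbitrarily strong, and $\eta\equiv\infty$ is the setting of [2].

A first guess is to charge $\eta_X$ for every action that has no backdoor admissible set. This can overshoot by a factor equal to the horizon. The pilot's diagram, with the actions in index order, is
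$$Y\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_n,\qquad X_i\to Y\ \text{ for all } i. \tag{1}$$
If the context of $X_i$ omits an earlier action, and $X_j$ is the latest one omitted, then $X_i\leftrightarrow\cdots\leftrightarrow X_j\to Y$ is open. If it omits none, the bidirected path to $Y$ is open. All $n$ actions therefore fail the test. Yet the minimax error is only $\eta_{X_1}$, as we show next.

### 2.1 Exposed Actions and the Minimax Error

Informally, the imitator is in trouble when it must commit to a value, or to one of its consequences, before the environment finishes revealing a confounder of that value. We make this precise relative to a set $\mathbf K$ of variables that the reward can verify.

**Definition 2.4.** Let $\mathbf K\subseteq\mathbf N$. A *block* of $\mathbf K$ is a connected component of the bidirected graph that $\widetilde{\mathcal G}$ induces on $\mathbf K\setminus\mathbf X$. A node $V\in\mathbf N$ is *exposed by* $\mathbf K$ if there is a block $\mathbf C$, with last node $W$, such that $V$ has a bidirected edge to a node of $\mathbf C$ and $V\in An(\mathbf K_{\prec W})$.

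The set $\mathbf K$ is *closed* if it contains

1. the reward $Y$;
2. the effective parents of every non-action in $\mathbf K$;
3. every non-action that it exposes.

The *core* is the smallest closed set. The *exposed actions* $\mathbf B$ are the actions that the core exposes.

Enlarging a set can only enlarge the set of nodes it exposes. Hence intersections of closed sets are closed, and since $\mathbf N$ is closed, the core exists. From now on, $\mathbf K$ denotes the core unless stated otherwise.

A *core policy* is one in which each action $X\in\mathbf K$ reads only $\mathbf K_{\prec X}$. *Core cloning* is the core policy
$$\pi^*_X(x\mid\mathbf k_{\prec X})=P(x\mid\mathbf k_{\prec X}),\qquad X\in\mathbf K\cap\mathbf X.$$
It is arbitrary at actions outside $\mathbf K$ and at contexts of probability zero. Write $\eta(\mathbf B)=\sum_{X\in\mathbf B}\eta_X$. The following is our main result.

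**Theorem 1.** *For every diagram, temporal order and budget vector $\eta\in[0,\infty]^{\mathbf X}$,*
$$\mathrm{Err}(\eta)=\sup_{M\in\mathcal M(\eta)}\Delta_M(\pi^*)=\sup_{M\in\mathcal M(\eta)}\ \inf_\pi\Delta_M(\pi)=\eta(\mathbf B).$$

In the third expression, the policy is chosen with full knowledge of the model. Experiments, simulators and access to the reward function therefore cannot improve on core cloning in the worst case. In diagram (1), the only block is $\{Y\}$, so $\mathbf B=\{X_1\}$.

The same quantity governs expected reward.

**Corollary 1.** *Consider the models in $\mathcal M(\eta)$.*

*(a) If $Y\in\{0,1\}$ and the expert always succeeds, the largest success probability that can be guaranteed is exactly $e^{-\eta(\mathbf B)}$.*

*(b) If $Y\in[0,1]$, the minimax value of $\mathbb E[Y]-\mathbb E[Y\mid do(\pi)]$ lies between $\frac17\min\{1,\sqrt{\eta(\mathbf B)}\}$ and $\min\{1,\sqrt{\eta(\mathbf B)/2}\}$.*

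*Core cloning achieves both guarantees, and both impossibility bounds hold even if the model is known.*

To see why the upper bound holds, average out the hidden inputs of the exposed actions. This is a version of the edge cutting of Janzing et al. [10]. It produces a new expert at divergence $\sum_{X\in\mathbf B}I_X$ from the old one, and some core policy $\pi^\circ$ imitates the new expert perfectly.

The difficulty is that $\pi^\circ$ need not be identifiable. If we add the edge $X_1\to X_2$ to (1), for instance, $\pi^\circ$ uses $P(x_2\mid do(x_1))$. However, all core policies share the same factor for the environment. Maximizing likelihood over them therefore fits $P(\mathbf K)$ at least as well as $\pi^\circ$ does, without ever finding $\pi^\circ$. The same cancellation underlies log-loss cloning in unconfounded models [11]. It gives a bound that also covers imperfect learning.

**Theorem 2.** *In every model, every core policy $\pi$ satisfies*
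$$\Delta_M(\pi)\le\sum_{X\in\mathbf B}I_X+\varepsilon(\pi),\qquad \varepsilon(\pi)=\sum_{X\in\mathbf K\cap\mathbf X}\mathbb E_P\log\frac{P(X\mid\mathbf K_{\prec X})}{\pi_X(X\mid\mathbf K_{\prec X})}.$$

Here $\varepsilon(\pi)\ge0$ is the excess log-loss on the expert's distribution, and $\varepsilon(\pi^*)=0$. No positivity assumption is needed. Since $I_X\le H(X\mid pa^+(X))$, the theorem also gives an error bound that can be computed from $P(\mathbf O)$ when no budgets are known.

## 3 Finding the Core and the Exposed Actions

Adding a node to the core can merge blocks and create new ancestors, and either change can expose more nodes. This suggests that repeated passes are needed. In fact, everything added on account of a node $W$ already belongs to $An(\mathbf K_{\preceq W})$. It cannot change an ancestor set computed for a later time, so one backward pass suffices.

> **Algorithm 1.** FindCore$(\widetilde{\mathcal G},\mathbf X,Y)$
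>
> 1. Set $\mathbf K\leftarrow\{Y\}$ and $\mathbf B\leftarrow\emptyset$. All nodes start unmarked.
> 2. For each $W\in\mathbf N$ in reverse temporal order, if $W\in\mathbf K\setminus\mathbf X$ and $W$ is unmarked:
>    - Let $\mathbf A=An(\mathbf K_{\preceq W})$.
>    - Let $\mathbf D$ be the bidirected component of $W$ within $\mathbf A\setminus\mathbf X$, and mark its nodes.
>    - Add $\mathbf D\cup pa^+(\mathbf D)$ to $\mathbf K$.
>    - Add to $\mathbf B$ every action in $\mathbf A$ with a bidirected edge to $\mathbf D$.
> 3. Return $\mathbf K$ and $\mathbf B$.

Take Fig. 2d of [2], which has edges $Z\to W\to X_2\to Y\leftarrow X_1$, $W\leftrightarrow Y$ and $X_1\leftrightarrow Z$. Use the order $X_1,Z,W,X_2,Y$. At $Y$, the algorithm finds $\mathbf D=\{W,Y\}$, and adding parents puts every node in the core. At $Z$, it finds $\mathbf A=\{X_1,Z\}$ and $\mathbf D=\{Z\}$, so $X_1$ is exposed. If $Z$ instead precedes $X_1$, then $\mathbf A=\{Z\}$ at that step and $\mathbf B$ is empty.

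The core is a relative of the Markov boundary used with FindOx [2]. It is grown from the reward, and it supplies a policy with an optimal guarantee whether or not perfect imitation is possible.

**Theorem 3.** *FindCore returns the core and the exposed actions. It can be implemented in time linear in the number of nodes and edges of $\widetilde{\mathcal G}$.*

Bidirected edges at actions affect only $\mathbf B$. The optimal policy can thus be built without knowing these edges.

## 4 Necessity of the Loss at Exposed Actions

For the lower bound, we need a single model in which every exposed action incurs its full cost. We give each one a secret to guess. The secret is split into shares along a bidirected path, and the last share appears only after the imitator has committed to its guess.

The guesses and shares may have to reach $Y$ through later actions, where the imitator can alter them. We prevent this with one-time polynomial authentication codes [12, 13], whose keys are shared in the same way. Each use of rule 3 in Definition 2.4 supplies one such key. The construction extends the XOR chains and the table lookup in the counterexamples of [2].

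**Theorem 4.** *For each $X\in\mathbf B$, let $\mu_X$ be a distribution on a cyclic group $\mathbb Z_{m_X}$. Let $\mu$ be their product, and let $\nu$ be the uniform distribution on $\prod_{X\in\mathbf B}\mathbb Z_{m_X}$. For every $\{0,1\}$-valued function $\varphi$ on this product and every $\delta>0$, there is a model of $\mathcal G$ with binary reward such that:*

1. *$I_X\le\log m_X-H(\mu_X)$ for $X\in\mathbf B$, and $I_X=0$ for the other actions;*
2. *$\mathbb E[Y]=\mathbb E_\mu\varphi$;*
3. *$\mathbb E[Y\mid do(\pi)]\le\mathbb E_\nu\varphi+\delta$ for every policy $\pi$.*

Theorems 2 and 4 together yield Theorem 1. They also recover and strengthen the characterization in [2].

**Corollary 2.** *The following are equivalent:*

1. *$\mathbf B=\emptyset$.*
2. *A sequential $\pi$-backdoor exists.*
3. *$Y$ is imitable.*
4. *There is $c>0$ such that, in every model with $Y\in\{0,1\}$ and $\mathbb E[Y]=1$, some policy has $\mathbb E[Y\mid do(\pi)]\ge c$.*

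*Moreover, replacing the parents of each action in a set $\mathbf S$ by its effective parents makes $Y$ imitable if and only if $\mathbf B\subseteq\mathbf S$.*

The general construction lets actions carry long messages. This is unnecessary in diagrams where, for example, every state and action feeds the next state or the reward. For such diagrams we get an exact answer with prescribed action domains and no budgets.

**Corollary 3.** *Suppose every node of $\mathbf N\setminus\{Y\}$ has a non-action child in $\widetilde{\mathcal G}$. Over all models in which each action $X$ has $k_X$ values, the minimax error is $\sum_{X\in\mathbf B}\log k_X$.*

## 5 Examples

The table compares the verdict of Definition 2.2 with the exact value from Theorem 1. Rows 1 and 3 are rows 3 and 4 of the simulation table in [2].

| # | Projected diagram | Order before $Y$ | Sequential $\pi$-backdoor | Core | Minimax error |
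|---|---|---|---|---|---|
| 1 | $X_1\to X_2\to Y\leftarrow Z$, $\ X_1\leftrightarrow Z$ | $X_1,Z,X_2$ | yes | $Z,X_2,Y$ | $0$ |
| 2 | as in row 1 | $X_1,X_2,Z$ | no | $X_2,Z,Y$ | $\eta_{X_1}$ |
| 3 | $Z\to X_2\to Y\leftarrow X_1$, $\ X_1\leftrightarrow Z\leftrightarrow Y$ | $X_1,Z,X_2$ | no | all nodes | $\eta_{X_1}$ |
| 4 | diagram (1) | $X_1,\dots,X_n$ | no | all nodes | $\eta_{X_1}$ |
| 5 | $X_i\to Y$ and $X_i\leftrightarrow Y$ for all $i$ | $X_1,\dots,X_n$ | no | all nodes | $\sum_i\eta_{X_i}$ |

In row 2, the exposed action lies outside the core. The imitator's choice of $X_1$ is irrelevant, but the information that the expert used there is still charged.

Rows 4 and 5 receive the same qualitative verdict. With binary actions, Corollary 3 shows that their errors are $\log2$ and $n\log2$.

## 6 Limitations & Societal Impact

Our formula is a worst case over the models of a diagram, and a particular model may be easier. The construction behind it uses deterministic mechanisms and may need large domains. The additive gap in Corollary 1(b) is determined only up to a constant factor. As in [2], the imitator may use its entire observed past, and it needs causal knowledge, although the bidirected edges at actions can now be left unspecified.

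An imitation guarantee also bounds how well a person can be impersonated. Conversely, the lower bound identifies the private signals on which a test of identity can be based.

## 7 Conclusion

In the worst case, hidden information at an exposed action costs its full amount, and hidden information at any other action costs nothing. The diagram tells the two apart in one backward pass. Cloning the expert on the core is minimax optimal, whether or not perfect imitation is possible.

## Appendix A. Proof of the Upper Bound

We use the c-factors of Tian and Pearl [14]. For $\mathbf S\subseteq\mathbf N$, let $\mathbf L(\mathbf S)$ be the latent nodes outside $\mathbf N$ with a hidden path to $\mathbf S$. Put
$$Q[\mathbf S]=\sum_{\text{values of }\mathbf L(\mathbf S)}\ \prod_{V\in\mathbf S\cup\mathbf L(\mathbf S)}p_V(v\mid pa(V)),\qquad Q[\emptyset]=1.$$
This is a function of $\mathbf S\cup pa^+(\mathbf S)$. It has three standard properties.

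- **(Q1)** If $\mathbf S$ and $\mathbf S'$ are disjoint and no bidirected edge joins them, then $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S']$. This holds because $\mathbf L(\mathbf S)$ and $\mathbf L(\mathbf S')$ are disjoint.
- **(Q2)** If $W$ is the last node of $\mathbf S$, then $\sum_wQ[\mathbf S]=Q[\mathbf S\setminus\{W\}]$. To see this, sum out $W$ and then $\mathbf L(\mathbf S)\setminus\mathbf L(\mathbf S\setminus\{W\})$ in reverse order.
- **(Q3)** If $\mathbf S=An(\mathbf S)$, then $P(\mathbf s)=Q[\mathbf S]$. This holds because $\mathbf S\cup\mathbf L(\mathbf S)$ contains all its parents in $\mathcal G$.

Write $\mathbf E=\mathbf K\setminus\mathbf X$. Under a core policy, $\mathbf K\cup\mathbf L(\mathbf E)$ contains all its parents. Hence
$$P(\mathbf k\mid do(\pi))=Q[\mathbf E]\prod_{X\in\mathbf K\cap\mathbf X}\pi_X(x\mid\mathbf k_{\prec X}). \tag{2}$$

**Lemma A.1.** *Let $\mathbf K$ be any closed set, $W\in\mathbf K\setminus\mathbf X$, and $\mathbf A=An(\mathbf K_{\preceq W})$. Let $\mathbf D$ be the bidirected component of $W$ within $\mathbf A\setminus\mathbf X$. Then $\mathbf A\setminus\{W\}=An(\mathbf K_{\prec W})$ and $\mathbf D\subseteq\mathbf K$. Every action in $\mathbf A$ with a bidirected edge to $\mathbf D$ is exposed by $\mathbf K$.*

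*Proof.* The first claim holds because $pa^+(W)\subseteq\mathbf K_{\prec W}$. Let $\mathbf C$ be the block containing $W$. Its last node is no earlier than $W$, so every node of $\mathbf A\setminus\{W\}$ with a bidirected edge to $\mathbf C$ is exposed. If such a node is not an action, it belongs to $\mathbf K$, and hence to $\mathbf C$. Induction along bidirected paths from $W$ gives $\mathbf D\subseteq\mathbf C$. Both remaining claims follow. ∎

**Lemma A.2.** *If a closed set $\mathbf K$ exposes no action, then, with $\mathbf E=\mathbf K\setminus\mathbf X$,*
$$P(\mathbf k)=Q[\mathbf E]\prod_{X\in\mathbf K\cap\mathbf X}P(x\mid\mathbf k_{\prec X}).$$

*Proof.* We prove by induction along $\mathbf K$, starting from the empty prefix, that
$$P(\mathbf k_{\preceq W})=Q[\mathbf E_{\preceq W}]\prod_{X\in\mathbf K_{\preceq W}\cap\mathbf X}P(x\mid\mathbf k_{\prec X}). \tag{3}$$
If $W$ is an action, the step is the chain rule.

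Otherwise, take $\mathbf A$ and $\mathbf D$ from Lemma A.1. Since no action is exposed, no bidirected edge joins $\mathbf D$ to $\mathbf A\setminus\mathbf D$. Also $\mathbf D\subseteq\mathbf E_{\preceq W}$, so $Q[\mathbf D]$ and $Q[\mathbf D\setminus\{W\}]$ depend only on $\mathbf K_{\preceq W}$. Let $R$ be the sum of $Q[\mathbf A\setminus\mathbf D]$ over the values of $\mathbf A\setminus\mathbf K$, and let $R'=Q[\mathbf E_{\preceq W}\setminus\mathbf D]$. By (Q1) and (Q3),
$$\begin{aligned}
P(\mathbf k_{\preceq W})&=Q[\mathbf D]\,R, & P(\mathbf k_{\prec W})&=Q[\mathbf D\setminus\{W\}]\,R,\\
Q[\mathbf E_{\preceq W}]&=Q[\mathbf D]\,R', & Q[\mathbf E_{\prec W}]&=Q[\mathbf D\setminus\{W\}]\,R'.
\end{aligned}$$
Where $Q[\mathbf D\setminus\{W\}]>0$, multiply the induction hypothesis by $Q[\mathbf D]/Q[\mathbf D\setminus\{W\}]$ to get (3). Elsewhere, (Q2) gives $Q[\mathbf D]=0$, and both sides of (3) vanish. ∎

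**Proof of Theorem 2.** Form a model $M^\circ$, with distribution $P^\circ$, by giving each $X\in\mathbf B$ the parents $pa^+(X)$ and the mechanism $P(x\mid pa^+(X))$. All other mechanisms stay as they are. By data processing,
$$\mathrm{KL}\big(P(\mathbf K)\|P^\circ(\mathbf K)\big)\le\mathrm{KL}\big(P(\mathbf V)\|P^\circ(\mathbf V)\big)=\sum_{X\in\mathbf B}\mathbb E_P\log\frac{p_X(X\mid pa(X))}{P(X\mid pa^+(X))}=\sum_{X\in\mathbf B}I_X. \tag{4}$$

The projected diagram of $M^\circ$ is $\widetilde{\mathcal G}$ without the bidirected edges at $\mathbf B$. Blocks and ancestors are unchanged, so in this diagram $\mathbf K$ is closed and exposes no action. The factor $Q[\mathbf E]$ is also unchanged, since it contains no action mechanism. Lemma A.2 applied to $M^\circ$, together with (2), gives
$$P^\circ(\mathbf k)=P(\mathbf k\mid do(\pi^\circ)),\qquad\text{where }\pi^\circ_X=P^\circ(x\mid\mathbf k_{\prec X}).$$

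The bound (4) is finite, so $Q[\mathbf E]>0$ wherever $P(\mathbf k)>0$. By (2), every core policy satisfies
$$\mathrm{KL}\big(P(\mathbf K)\|P(\mathbf K\mid do(\pi))\big)=c+\varepsilon(\pi),\qquad c=\mathbb E_P\log\frac{P(\mathbf K)}{Q[\mathbf E]\prod_{X\in\mathbf K\cap\mathbf X}P(X\mid\mathbf K_{\prec X})}.$$
The constant $c$ does not depend on $\pi$. Take $\pi=\pi^\circ$ and use $\varepsilon(\pi^\circ)\ge0$ and (4). This gives $c\le\sum_{X\in\mathbf B}I_X$. Since $Y\in\mathbf K$, data processing completes the proof. ∎

## Appendix B. Analysis of the Algorithm

**Proof of Theorem 3.** Let $\mathbf K',\mathbf B'$ be the output, and let $\mathbf K,\mathbf B$ be as in Definition 2.4. While the algorithm's current set lies in $\mathbf K$, its sets $\mathbf A,\mathbf D$ lie in the corresponding sets of Lemma A.1. By induction, $\mathbf K'\subseteq\mathbf K$ and $\mathbf B'\subseteq\mathbf B$.

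For any $W\in\mathbf N$, let $\mathbf A_W$ be the ancestor set in step 2, evaluated when the loop reaches $W$, whether or not the test succeeds. All nodes added at that iteration lie in $\mathbf A_W$. Thus the sets $\mathbf A_W$ shrink as the loop proceeds, all subsequent additions also lie in $\mathbf A_W$, and
$$\mathbf A_W=An(\mathbf K'_{\preceq W}).$$

A node is never added after the loop has reached it. So every non-action in $\mathbf K'$ is eventually marked, and its effective parents are in $\mathbf K'$.

Now let $V$ be exposed by $\mathbf K'$ through a block $\mathbf C$ with last node $W$. The node $W$ lies in the set $\mathbf D$ computed at some $W'\succeq W$. We have $\mathbf C\cup\{V\}\subseteq\mathbf A_W\subseteq\mathbf A_{W'}$, and $\mathbf C$ is connected, so $\mathbf C\subseteq\mathbf D$. Therefore $V\in\mathbf D\subseteq\mathbf K'$ if $V$ is not an action, and $V\in\mathbf B'$ if it is. This shows that $\mathbf K'$ is closed. Hence $\mathbf K'=\mathbf K$ and $\mathbf B'=\mathbf B$.

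For the running time, note that the sets $\mathbf D$ are disjoint. If a new one met an older one, it would be contained in the older one because $\mathbf A$ shrinks, and $W$ would already have been marked. All searches and additions therefore take linear time in total.

To maintain $\mathbf A$, start with $\mathbf A=\mathbf N$ and store each node's number of children in $\mathbf A$. On leaving $W$, delete $W$ if it is present. Then repeatedly delete nodes that are outside the current core set and have no remaining child. What remains is exactly the ancestor set of the current core nodes before $W$. Each node is deleted once, and each edge causes one counter update. ∎

## Appendix C. Proofs of the Lower Bound and Its Consequences

### C.1 Proof of Theorem 4

**Witnesses.** Build the core one node at a time as $V_0=Y,V_1,V_2,\dots$, and put $\mathbf K_j=\{V_0,\dots,V_{j-1}\}$. Each $V_j$ with $j\ge1$ is added by applying rule 2 or rule 3 of Definition 2.4 to $\mathbf K_j$. Let $\mathbf T$ be the nodes added by rule 3. None of them is an action.

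Each $V=V_j\in\mathbf T$ is exposed by $\mathbf K_j$, and each $V\in\mathbf B$ is exposed by $\mathbf K$. Using the respective set, fix:

- a simple path $V\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_r=:w(V)$, where the $W_i$ lie in the exposing block and $w(V)$ is its last node;
- an *anchor* $a(V)$ in that set with $a(V)\prec w(V)$, and a directed path, possibly of length zero, from $V$ to $a(V)$.

In particular, $V\preceq a(V)\prec w(V)$.

**Keys and shares.** Let $q$ be a prime larger than every $m_X$. Associate the group $\mathbb F_q^2$ with each $V\in\mathbf T$, and the group $\mathbb Z_{m_V}$ with each $V\in\mathbf B$.

Place independent uniform group elements $U_1,\dots,U_r$ on the edges of the bidirected path of $V$, independently for different $V$. The *key* of $V$ is $S_V=U_1$. The *share* of $W_i$ is $U_i-U_{i+1}$ for $i<r$, and the *final share*, held by $w(V)$, is $U_r$. The shares sum to the key. The key and the non-final shares are independent and uniform, since they are a bijective image of $(U_1,\dots,U_r)$. Actions hold no shares.

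**Mechanisms.** The value of each $V\in\mathbf N\setminus\{Y\}$ is a *record* $R_V$ with the following parts:

1. copies of the records of its effective parents;
2. all shares that it holds;
3. if $V\in\mathbf T$, a *tag* $t_V=\beta+\sum_{k=1}^d z_k\alpha^k$, where $(\alpha,\beta)=S_V$ and $z\in\mathbb F_q^d$ lists the entries of parts 1 and 2, padded with zeros;
4. if $V\in\mathbf B$, a *guess* $g_V=S_V+\xi_V$, where $\xi_V\sim\mu_V$ is private noise.

Elements of $\mathbb Z_{m_X}$ are encoded injectively in $\mathbb F_q$. The number $d$ bounds the length of every record and does not depend on $q$. The domain of $V$ consists of all lists of this format, so the imitator may output any such list at an action.

The node $Y$ assembles parts 1 and 2 into a list $R_Y$. Every node of $\mathbf N$ has at least one copy of its record nested in $R_Y$, counting $R_Y$ itself. Call $R_Y$ *consistent* if, for each node $V$, all its copies agree. In that case, write $\widehat R_V$ for the common copy and $\widehat g_V$ for the guess in it. Write $\widehat S_V$ for the sum of the shares of $V$'s key as they appear in these copies.

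We say that $Y$ *accepts* if $R_Y$ is consistent and, for each $V\in\mathbf T$, the record $\widehat R_V$ has a correct tag under $\widehat S_V$. Set
$$Y=\varphi\big((\widehat g_X-\widehat S_X)_{X\in\mathbf B}\big)\ \text{ on acceptance},\qquad Y=0\ \text{ otherwise}.$$

These mechanisms can be realized in $\mathcal G$. The variables on a bidirected edge are drawn by a latent node with hidden paths to both endpoints. Each latent proper ancestor of $Y$ stores its own draws and the values of its parents. Each node of $\mathbf N$ then reads only the entries specified above. Nodes other than $Y$ and its ancestors are constant.

**The expert.** All copies are correct, so $Y$ accepts and $Y=\varphi(\xi)$. This proves claim 2. An action outside $\mathbf B$ is a function of its effective parents, so $I_X=0$. For $X\in\mathbf B$, the effective parents determine everything except the guess. Thus $H(X\mid pa^+(X))\le\log m_X$, while $H(X\mid pa(X))=H(\mu_X)$. This proves claim 1.

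**Forgeries are rare.** Fix a policy, written as a deterministic function of past observations and an independent seed. Let $R_V$ now denote the actual record under this policy. For $V\in\mathbf T\cup\mathbf B$, let $\widetilde R_V$ be the copy of $V$'s record found inside $R_{a(V)}$ along the chosen directed path. It is determined by the observations before $w(V)$.

For $V\in\mathbf T$, let $F_V$ be the event that $\widetilde R_V\ne R_V$ and $\widetilde R_V$ has a correct tag under the true key $S_V=(\alpha,\beta)$. We claim that
$$\Pr(F_V)\le d/q. \tag{5}$$

Condition on the seed, on the draws for all other paths, and on the non-final shares of $S_V$. The key remains uniform. It enters the records only through the tag $t_V$ and through the final share at $w(V)$.

The message $z$ of $V$ is now fixed, because the effective parents of $V$ precede both $V$ and $w(V)$, and $V$ holds no share of its own key. Since $\beta$ is uniform, $t_V$ is independent of $\alpha$. Condition on $t_V$ as well. All observations before $w(V)$ are then fixed, including $\widetilde R_V=(\widetilde z,\widetilde t)$, while $\alpha$ is still uniform. The event $F_V$ requires
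$$(\widetilde z,\widetilde t)\ne(z,t_V)\qquad\text{and}\qquad(t_V-\widetilde t)+\sum_{k=1}^d(\widetilde z_k-z_k)\alpha^k=0.$$
A nonzero polynomial of degree at most $d$ has at most $d$ roots. This proves (5).

**Acceptance verifies the core.** Suppose that $Y$ accepts and no $F_V$ occurs. We show by induction on $j$ that $\widehat R_{V_j}=R_{V_j}$. This is immediate for $V_0=Y$.

If $V_j$ was added by rule 2, it is an effective parent of a non-action $W\in\mathbf K_j$. The record $R_W$ contains the true $R_{V_j}$. Since $\widehat R_W=R_W$, consistency gives $\widehat R_{V_j}=R_{V_j}$.

If $V=V_j\in\mathbf T$, its anchor and all holders of its shares lie in $\mathbf K_j$. By induction and consistency, $\widehat R_V=\widetilde R_V$ and $\widehat S_V=S_V$. Acceptance then says that $\widetilde R_V$ has a correct tag under $S_V$. Since $F_V$ does not occur, $\widetilde R_V=R_V$. This completes the induction.

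For $X\in\mathbf B$, the anchor and the holders of the shares lie in $\mathbf K$. It follows that $\widehat S_X=S_X$ and $\widehat g_X=\widetilde g_X$, the guess in $\widetilde R_X$. In every run, therefore,
$$Y\le\varphi\big((\widetilde g_X-S_X)_{X\in\mathbf B}\big)+\sum_{V\in\mathbf T}\mathbf 1[F_V]. \tag{6}$$

**The guesses are blind.** List $\mathbf B$ as $X^1,\dots,X^b$ with $w(X^1)\preceq\cdots\preceq w(X^b)$. Condition on the seed, on all draws for $\mathbf T$, and on all non-final shares for $\mathbf B$. The keys $S_{X^i}$ remain independent and uniform.

The policy has replaced the mechanism of $X^i$, so $S_{X^i}$ enters the records only at $w(X^i)$. The guess $\widetilde g_{X^i}$ is determined before that time, so it is a function of $S_{X^1},\dots,S_{X^{i-1}}$. Given these keys, the earlier differences $\widetilde g_{X^l}-S_{X^l}$ are fixed and $\widetilde g_{X^i}-S_{X^i}$ is uniform. Hence the vector of differences has law $\nu$.

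By (5) and (6), $\mathbb E[Y\mid do(\pi)]\le\mathbb E_\nu\varphi+|\mathbf T|d/q$. Taking $q$ large proves claim 3. ∎

### C.2 Proof of Theorem 1

Core cloning is computed from $P(\mathbf O)$, so Theorem 2 gives
$$\sup_M\inf_\pi\Delta_M(\pi)\le\mathrm{Err}(\eta)\le\sup_M\Delta_M(\pi^*)\le\eta(\mathbf B).$$

For each $X\in\mathbf B$, choose a positive rational $\rho_X=j_X/m_X\in[e^{-\eta_X},1]$. Let $\mu_X$ be uniform on $j_X$ elements of $\mathbb Z_{m_X}$, and let $\varphi$ indicate the support of $\mu$. Theorem 4 gives a model in $\mathcal M(\eta)$ with
$$P(Y=1)=1,\qquad P(Y=1\mid do(\pi))\le\prod_{X\in\mathbf B}\rho_X+\delta\quad\text{for all }\pi. \tag{7}$$
In this model, $\Delta_M(\pi)=-\log P(Y=1\mid do(\pi))$. Let $\delta\to0$ and $\rho_X\to e^{-\eta_X}$ to obtain $\sup_M\inf_\pi\Delta_M(\pi)\ge\eta(\mathbf B)$. ∎

### C.3 Proofs of the Corollaries

**Corollary 1.** When the expert always succeeds, $\Delta_M(\pi^*)=-\log P(Y=1\mid do(\pi^*))$. Part (a) thus follows from Theorem 2 and (7). The upper bound in (b) follows from Theorem 2 and Pinsker's inequality.

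For the lower bound, let $s=\min\{1,\sqrt{\eta(\mathbf B)}\}$. If $s=0$, a constant reward suffices. Otherwise choose $b_X\ge0$ for $X\in\mathbf B$ with $b_X^2\le\eta_X$ and $\sum_X b_X^2=s^2$. Take $m_X=2$, label the two values $\pm1$, and let $\mu_X$ have mean $b_X$. Bounding KL by the $\chi^2$-divergence gives $\log2-H(\mu_X)\le b_X^2$.

Consider
$$f(z)=\operatorname{Im}\prod_{X\in\mathbf B}(1+ib_Xz_X/s).$$
We have $|f|\le\sqrt e$ and $\mathbb E_\nu f=0$, while $\mathbb E_\mu f=\operatorname{Im}\prod_X(1+ib_X^2/s)$. The last product has modulus at least $1$ and argument $\sum_X\arctan(b_X^2/s)\in[\pi s/4,s]$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we get $\mathbb E_\mu f\ge s/2$.

The total variation distance between $\mu$ and $\nu$ is therefore at least $s/(4\sqrt e)>s/7$. Apply Theorem 4 with $\varphi=\mathbf 1[\mu>\nu]$ and $\delta$ small. ∎

**Corollary 2.** The implication 2 ⇒ 3 is the sufficiency theorem of [2], and 3 ⇒ 4 is immediate. If $\mathbf B\ne\emptyset$, then (7) with $\eta\equiv\infty$ contradicts 4, so 4 ⇒ 1.

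For 1 ⇒ 2, take $\mathbf Z_X=\mathbf K_{\prec X}$ for $X\in\mathbf K$, and $\mathbf Z_X=\emptyset$ otherwise. We may argue in projected diagrams, which preserve ancestry and separation. Fix $X$, and put $\mathbf A=An(\mathbf K_{\preceq X})$ and $\mathbf F=\mathbf K_{\succ X}$. In the projection of $\mathcal G'_X$, the set $\mathbf A\cup\mathbf F$ contains $Y$ and the parents of all its members. If $X\notin\mathbf K$, then $X$ is outside this set and is not an ancestor of $Y$.

Let $X\in\mathbf K$, and delete the edges out of $X$. Suppose a path from $X$ to $Y$ is open given $\mathbf K_{\prec X}$. Its nodes are ancestors of the endpoints or of the conditioning set, so it lies in $\mathbf A\cup\mathbf F$. It uses no directed edge out of $\mathbf K_{\preceq X}$, since such an edge is either deleted or leaves a conditioned non-collider.

Let $W$ be the first node of the path in $\mathbf F$. The previous node is earlier than $W$ in time, and all parents of $W$ lie in $\mathbf K$. So the edge between them is bidirected, and $W$ is not an action.

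Follow the path back from $W$ as long as its edges are bidirected, stopping at $V$. This segment lies in $An(\mathbf K_{\preceq W})$. By Lemma A.1 and $\mathbf B=\emptyset$, it lies in $\mathbf K\setminus\mathbf X$. Thus $V\in\mathbf K_{\prec X}$, and the path continues toward $X$ by a directed edge. That edge leaves either $V$ or an effective parent of $V$, and both lie in $\mathbf K_{\prec X}$. This is a contradiction.

Finally, the replacement at $\mathbf S$ only deletes the bidirected edges at $\mathbf S$ from $\widetilde{\mathcal G}$. It preserves the core and changes the exposed actions to $\mathbf B\setminus\mathbf S$. ∎

**Corollary 3.** The upper bound follows from Theorem 2 and $I_X\le\log k_X$.

For the lower bound, following non-action children leads from any node of $\mathbf N$ to $Y$. So rule 2 alone builds $\mathbf K=\mathbf N$, and in Appendix C.1 we may take $\mathbf T=\emptyset$ and $a(X)=X$.

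Drop part 1 from the record of every action. Every record still reaches $Y$ through non-actions, and every copy is correct under any policy. For $X\in\mathbf B$, take $m_X=k_X$ and $\xi_X=0$. Give each other action $k_X$ values that no mechanism reads, and let $\varphi$ indicate the zero vector.

The expert always succeeds. By the last step of Appendix C.1, every policy succeeds with probability $\prod_{X\in\mathbf B}1/k_X$, so its error is $\sum_{X\in\mathbf B}\log k_X$. ∎
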